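# Sampling from semi-log-convex distributions under a Poincaré inequality: a nearly quadratic query lower bound in high dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Semi-log-convexity bounds the Hessian of a potential from above only. Unlike log-smoothness, it is stable under mixtures. We determine the cost of sampling from $\mu\propto e^{-V}$ on $\mathbb R^d$ when $\nabla^2V\preceq\beta I_d$ and $\mu$ has Poincaré constant $C_P$. The sampler knows a global minimizer of $V$, and each query returns all derivatives of $V$ at a point. Let $\kappa=\beta C_P$, let $d$ and $\kappa$ exceed a universal constant, and let $\kappa\le e^{c\sqrt d}$. From a known Gaussian $M$-warm start, with $M$ above a universal constant, total variation error $\epsilon\le 9/10$ takes $\Theta(\kappa d\log(M/\epsilon))$ queries in the worst case, provided $\log(M/\epsilon)\le d/\log^2(\kappa d)$. Without a warm start, constant accuracy takes $\kappa d^2$ queries up to logarithmic factors. Random-walk Metropolis attains both rates. At fixed $\kappa$, a two-sided Hessian bound is known to allow $d^{1+o(1)}$ queries, so dropping the lower Hessian bound costs nearly a factor $d$. Our hard instances chain many bottlenecks, each built from dense lattices.

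## 1 Introduction

Given query access to a potential $V:\mathbb R^d\to\mathbb R$, the sampling problem asks for a random point whose law is $\epsilon$-close to $\mu\propto e^{-V}$. Polynomial guarantees in high dimension usually rest on two hypotheses. A functional inequality limits the bottlenecks of $\mu$, and a regularity assumption says how far one query can be trusted.

**Log-smooth distributions.** The usual regularity assumption is $-\beta I_d\preceq\nabla^2V\preceq\beta I_d$ (Vempala and Wibisono, 2019). Under it, the known dependence on the dimension has recently become very mild. With a Poincaré inequality, at fixed conditioning and accuracy, $d^{o(1)}$ gradient queries suffice from a warm start and $d^{1+o(1)}$ suffice from a global minimizer (Guo et al., 2026, building on OpenAI, 2026).

**Semi-log-convex distributions.** Vacher, Chehab and Korba (2025) point out that log-smoothness can fail for a mixture of just two Gaussians. They keep only the upper bound $\nabla^2V\preceq\beta I_d$ and obtain a sampler that is polynomial in fixed dimension. In optimization this relaxation is harmless, since the descent lemma uses only the upper bound. In high-dimensional sampling, the natural benchmark is a local Markov chain, whose cost is a product of three factors:

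1. The chain takes $\beta d$ steps to cover one unit of diffusion time.
2. The diffusion takes time $C_P$, the Poincaré constant, to relax.
3. One waits for $\log(M/\epsilon)$ relaxation times, where $M$ bounds the initial density relative to $\mu$. From a minimizer, $\log M$ can be of order $d$.

An algorithm is free to use derivatives, to jump, and to reuse what it has learned. *Can it avoid paying for the full product?*

**Our contributions.** We show that it cannot, as long as $\log(M/\epsilon)\le d/\log^2(\kappa d)$. Here $\kappa=\beta C_P$ lies between a universal constant and $e^{c\sqrt d}$, and $d$ and $M$ exceed a universal constant. In this range every algorithm needs $c\kappa d\log(M/\epsilon)$ queries in the worst case, even with derivatives of all orders. Random-walk Metropolis uses only values of $V$ and matches this bound up to a universal constant, in all four parameters at once. In particular, sampling from a known global minimizer takes $\kappa d^2$ queries up to logarithms. We know of no earlier lower bound that is superlinear in $d$ at fixed $\kappa$ when exact gradients are available.

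The construction has two ingredients. The first is a *gate*: a bottleneck that a query detects with probability $p$, but that the diffusion crosses at rate $dp$. It occupies a constant fraction of the coordinates. The second is a way to reuse those coordinates for $d/\log^2(\kappa d)$ successive gates while forcing the algorithm to find them in order.

Section 2 reviews related work and Section 3 presents the result. Section 4 builds the hard instances and Section 5 assembles the proof. The appendices contain all details.

## 2 Related work

**Sampling beyond log-smoothness.** Vacher et al. (2025) combine reverse diffusion with self-normalized importance sampling under semi-log-convexity and dissipativity. They need no functional inequality, and their cost is exponential in $d$. Lytras and Mertikopoulos (2025) analyze a tamed Langevin algorithm under isoperimetry and local smoothness with polynomial growth.

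**Random-walk Metropolis.** Andrieu et al. (2024) bound its spectral gap through the isoperimetric profile, and the acceptance bound we use is theirs. Liu and Tong (2026) treat non-smooth targets under a Poincaré inequality, with a gap that scales as the fourth power of the step size. For globally Lipschitz gradients, a gap of order $1/(\kappa d)$ is derived from the Poincaré inequality in arXiv:2612.42881. To keep the paper self-contained, we include a short proof of this order under the one-sided bound. Our main contribution is the lower bound.

**Lower bounds.** Without a functional inequality, exponentially many queries can be necessary (Ge et al., 2018; He and Zhang, 2025). Gaussian targets give lower bounds that are at most linear in $d$ (Chewi et al., 2024). For log-smooth targets at fixed conditioning, Zou and Wang (2026) identify the rate $\exp((\log d)^{1/2+o(1)})$ under a log-Sobolev inequality, or under a Poincaré inequality with a warm start. The closest work is by Zhou and Suzuki (2026). They hide mass in spherical caps and obtain $\Omega(\kappa)$ queries for log-smooth targets under a log-Sobolev inequality. Our gate plays the role of their cap. The lattice gains the factor $d$, and the chain gains the factor $\log(M/\epsilon)$.

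**Borrowed techniques.** Our measure of progress follows the probabilistic zero-chains of Arjevani et al. (2023). We split the variance of a mixture into local variances and mean differences, and bound the latter by transport, as in Menz and Schlichting (2014). Flat tori with a well-separated dual lattice appear in Khot and Naor (2006). The regularized maximum is taken from Demailly (2012, Chapter I).

## 3 Presentation of the main result and consequences

Throughout, $c,C>0$ are universal constants whose values may change from line to line. A *test function* is a bounded $C^1$ function with bounded gradient.

### 3.1 Main result

**Assumption 1 (Semi-log-convexity).** The potential $V$ is $C^2$ and $\nabla^2V\preceq\beta I_d$.

**Assumption 2 (Poincaré inequality).** Every test function satisfies $\operatorname{Var}_\mu f\le C_P\int\|\nabla f\|^2\,d\mu$.

We set $\kappa=\beta C_P$ and assume $\kappa\ge1$, as we may by increasing $C_P$.

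An algorithm knows $d$, $\beta$ and $C_P$, and is promised that $0$ is a global minimizer of $V$. It also receives the parameters of a Gaussian $\mu_0$ with $\mu_0\le M\mu$. The value $M=\infty$ means that no such Gaussian is given. A query at $x$ returns $V(x)$ and all derivatives of $V$ that exist at $x$, exactly. The algorithm may be randomized and adaptive, and its computation is unlimited.

Let $Q^\star(d,\kappa,M,\epsilon)$ be the least $Q$ such that some algorithm, making at most $Q$ queries on every run, has total variation error at most $\epsilon$ on every such target. By scaling, it depends on $\beta$ and $C_P$ only through $\kappa$.

**Theorem 1 (Main result, informal).** *Let $d\ge C$, $C\le\kappa\le e^{c\sqrt d}$ and $\epsilon\le9/10$. If $M\ge C$ and $\log(M/\epsilon)\le d/\log^2(\kappa d)$, then*
$$Q^\star(d,\kappa,M,\epsilon)=\Theta\big(\kappa d\log(M/\epsilon)\big).$$
*If $\epsilon\ge e^{-d}$, then*
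$$\frac{c\,\kappa d^2}{\log^2(\kappa d)}\le Q^\star(d,\kappa,\infty,\epsilon)\le C\kappa d^2\log(\kappa d).$$

| Reference | Hessian bound | Other assumption | Queries |
|---|---|---|---|
| Guo et al. (2026) | two-sided | Poincaré | at most $d^{1+o(1)}$ at fixed $\kappa$ |
| Zhou and Suzuki (2026) | two-sided | log-Sobolev | at least $c\kappa$, for $d\gtrsim\log^2\kappa$ |
| Vacher et al. (2025) | upper | dissipativity | polynomial at fixed $d$ |
| This paper | upper | Poincaré | $\widetilde\Theta(\kappa d^2)$, for $C\le\kappa\le e^{c\sqrt d}$ |

*Table 1: Query bounds at constant accuracy from a known minimizer. Vacher et al. do not need the minimizer.*

**Overall comparison.** The first and last rows differ only in the lower Hessian bound. Under one-sided smoothness and in the range of Theorem 1, no sampler built from queries to $V$ and its derivatives has a better worst-case rate than random-walk Metropolis, beyond the logarithms shown. This covers Langevin, proximal, tempering and reverse-diffusion samplers.

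### 3.2 Dissipative targets and Gaussian mixtures

Our hard potentials are $C^\infty$. Before rescaling, they satisfy $\nabla^2V\preceq CI_d$ and $\langle\nabla V(x),x\rangle\ge\|x\|^2/2-d$. They therefore meet both assumptions of Vacher et al. (2025). The two results are complementary, since theirs stays polynomial in fixed dimension even when $C_P$ is exponentially large.

A Gaussian mixture whose covariances are at least $\lambda_{\min}I_d$ satisfies Assumption 1 with $\beta=1/\lambda_{\min}$ (Vacher et al., 2025, Proposition 2). The upper bound thus applies to it with $\kappa=C_P/\lambda_{\min}$. Our hard instances are not finite Gaussian mixtures, and we claim no lower bound for that subclass.

## 4 Our hard instances

We write $\gamma_n$ for the standard Gaussian on $\mathbb R^n$, and $\gamma$ when the dimension is clear. We write $\langle\cdot\rangle$ for the uniform average over a torus.

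### 4.1 From lattices to gates

We first need a function with Hessian at least $-I_n$ that fluctuates by a constant amount over distances $n^{-1/2}$. A truncated negative squared distance to a dense lattice has this property.

**Proposition 2 (One block).** *For every $n\ge1$ there are a lattice $\Lambda_n\subset\mathbb R^n$ and a smooth $\Lambda_n$-periodic function $u_n$ with*
$$0\le u_n\le n,\qquad\|\nabla u_n\|^2\le2n,\qquad\nabla^2u_n\succeq-I_n,$$
*such that the following holds. For $a\in\mathbb T_n=\mathbb R^n/\Lambda_n$ and $\theta\in[0,1]$, define the probability measure $\rho_{\theta,a}=Z_{\theta,a}^{-1}e^{\theta u_n(\cdot-a)}\gamma_n$, and let $\psi_n(\theta)=\log\langle e^{\theta u_n}\rangle$.*

1. *We have $|Z_{\theta,a}e^{-\psi_n(\theta)}-1|\le e^{-20n}$ and $1\le Z_{\theta,a}\le C$.*
2. *The variable $u_n(\cdot-a)$ has variance at least $c$ and third moment at most $C$. This holds under $\rho_{\theta,a}$ and under the density $e^{\theta u_n(\cdot-a)-\psi_n(\theta)}$ on $\mathbb T_n$. In particular $c\le\psi_n''\le C$.*
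3. *The Poincaré constant of $\rho_{\theta,a}$ is at most $C$.*
4. *There are vector fields $J_{\theta,a}$ with $\int\|J_{\theta,a}\|^2d\gamma_n\le C/n$ and $\partial_\theta\int f\,d\rho_{\theta,a}=\int J_{\theta,a}\cdot\nabla f\,d\gamma_n$ for all test functions $f$.*

Set $\varphi_n(s)=s\psi_n(1)-\psi_n(s)$. This function is strongly concave and vanishes at $0$ and $1$, so
$$c\,s(1-s)\le\varphi_n(s)\le C\,s(1-s).$$
Its maximizer $s_n$ therefore lies in $[c,1-c]$, and $c\le\varphi_n(s_n)\le C$.

For $2\le m\le n$, an *$(m,n)$-register* is a set of $mn$ coordinates split into blocks $x_1,\dots,x_m\in\mathbb R^n$. A *key* for it is a point $a\in\mathbb T_n^m$. Let $h^\theta$ be the density of $\bigotimes_b\rho_{\theta,a_b}$ with respect to $\gamma$, and let $Y=\sum_bu_n(x_b-a_b)-m\psi_n(1)$. Proposition 2(1) gives
$$\tfrac12e^{\theta Y+m\varphi_n(\theta)}\le h^\theta\le2e^{\theta Y+m\varphi_n(\theta)}.\tag{1}$$

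**Proposition 3 (Gate).** *Let $p_{m,n}=m^{-1/2}e^{-m\varphi_n(s_n)}$.*

1. *For every $x$, every $y>0$ and a uniformly random key, $\mathbb P(h^1(x)\ge y)\le Cp_{m,n}\,y^{-s_n}$.*
2. *For every key and every test function $f$,*
$$\Big(\int fh^1\,d\gamma-\int f\,d\gamma\Big)^2\le\frac{C}{mn\,p_{m,n}}\int\|\nabla f\|^2(1+h^1)\,d\gamma.$$

Thus a query rarely lands where $h^1\gamma$ dominates $\gamma$. Yet the two measures are connected $mn$ times better than this rarity suggests.

### 4.2 Chaining the gates

Giving each of $K$ gates its own $d/K$ coordinates would divide the gain of each gate by $K$. We instead use a single gate register. After gate $k$ is crossed, a key is written gradually into a small memory register. The gate register is then released for the next stage, and the memory prevents an algorithm from skipping stage $k$.

**Parameters.** Fix $R\ge1$. Let $q=\lceil B\log(Rd)\rceil$, where $B$ is a large universal constant. We assume from now on that $d\ge C$ and $2q^2\le d$.

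Let $n=\lfloor d/(2q)\rfloor$, and let $m$ be the least integer with $p_{m,n}\le1/(Rd)$. Write $p=p_{m,n}$ and $s=s_n$. The bounds on $\varphi_n(s_n)$ give $c\log(Rd)\le m\le q\le n$ and $p_{m,n}\ge c\,p_{m-1,n}$. Hence
$$\frac c{Rd}\le p\le\frac1{Rd},\qquad cd\le mn\le\frac d2.\tag{2}$$

Fix an integer $1\le K\le d/(2q^2)$ and a ratio $w\in\{400,1/400\}$. We will use $w=400$ for the dependence on $M$, and $w=1/400$ for the dependence on $\epsilon$.

**Registers and secrets.** Place one $(m,n)$-register, the gate, in the first $\lceil d/2\rceil$ coordinates. Place $K$ disjoint $(q,q)$-registers, the memories, in the remaining coordinates. *Secret $k$* consists of a key for the gate and a key for memory $k$.

Let $G_k$ be the density $h^1$ of the gate under its $k$-th key. Let $h_k^\theta$ be the densities of memory $k$, and set
$$W_k=\frac13\Big(1+\int_0^1h_k^\theta\,d\theta+h_k^1\Big).$$

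**Components.** Set $F_0=1$ and, for $1\le k\le K$,
$$F_k'=wF_{k-1}G_kW_k,\qquad F_k=wF_{k-1}h_k^1.$$

One further component places the global mode at the origin. Let $\nu_t$ be the centered Gaussian with standard deviation $\sigma_t=\exp(-8\min\{(t-1)_+,d\}/d)$ in the first $\lceil d/2\rceil$ coordinates and $1$ in the others. Let $F_0'$ be the density of $\int_0^\infty e^{-t}\nu_t\,dt$ with respect to $\gamma$.

For $0\le k\le K$, both $F_k$ and $F_k'$ have $\gamma$-integral $w^k$. They depend only on secrets $1,\dots,k$, and they do not depend on the coordinates of memories $k+1,\dots,K$.

**The potential.** The plain sum $S=\sum_{k=0}^K(F_k+F_k')$ would expose every secret to an exact oracle. We replace it by a comparable maximum of partial sums. Define
$$T_k=2F_k+\sum_{j=0}^k(F_j+F_j'),\qquad y_k=\log T_k-\frac kK.$$
Let $\eta_0,\dots,\eta_K$ be independent, with a smooth even density supported in $[-\frac1{4K},\frac1{4K}]$. Set
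$$\Psi_j(x)=\mathbb E_\eta\max_{k\le j}\big(y_k(x)+\eta_k\big),\qquad V_j(x)=\frac{\|x\|^2}2-\Psi_j(x).$$
Our target has potential $V=V_K$. Writing $\Psi=\Psi_K$, we have $\mu\propto e^\Psi\gamma$.

The *depth* $D(x)$ is the largest $k$ with $y_k(x)\ge\max_jy_j(x)-\frac1{2K}$. Indices beyond the depth cannot attain the perturbed maximum near $x$. Therefore
$$D(x)\le j\quad\Longrightarrow\quad V=V_j\ \text{ near }x.\tag{3}$$
Since $V_j$ depends only on secrets $1,\dots,j$, a query of depth at most $j$ can be answered from those secrets.

## 5 Sketch of proof of the main result

The lower bound has three steps: (i) the targets above are admissible, (ii) they give enough mass to depth $K$, and (iii) an algorithm with few queries does not reach that depth.

**Lemma 4 (Regularity).** *For all secrets, $V$ is smooth, $\nabla^2V\preceq e^{16}I_d$, and $\langle\nabla V(x),x\rangle\ge\|x\|^2/2-d$. The origin is the unique global minimizer of $V$, and $\gamma\le6\max\{1,w^K\}\,\mu$.*

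**Proposition 5 (Poincaré constant).** *For all secrets, $\mu$ has Poincaré constant at most $CR$.*

Both are proved in Appendix C. By Proposition 3 and (2), each gate contributes a resistance of at most $CR$. The weights of the stages are geometric, so these resistances do not accumulate.

**Lemma 6 (Mass of the last stage).** *For all secrets, $\mu(D=K)\ge0.95$ if $w=400$, and $\mu(D=K)\ge w^K/34$ if $w=1/400$.*

**Proposition 7 (Progress).** *Draw all keys independently and uniformly. The output $X$ of any algorithm making at most $Q$ queries to $V$ satisfies*
$$\mathbb P(D(X)=K)\le\Big(\frac{C(1+Q/K)}{Rd}\Big)^K.$$

These are proved in Appendix D. The point is that one query advances by $j$ stages with probability at most $(Cp)^j$.

For the upper bound we use lazy random-walk Metropolis. From $x$, it stays put with probability $1/2$. Otherwise it proposes $x'\sim\mathcal N(x,\sigma^2I_d)$, with $\sigma^2=1/(\beta d)$, and accepts with probability $\min\{1,e^{V(x)-V(x')}\}$.

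**Proposition 8 (Metropolis).** *Under Assumptions 1 and 2, this chain reaches total variation error $\epsilon$ in $C\kappa d\log(2M/\epsilon)$ steps from any law $\mu_0\le M\mu$. From a global minimizer, it takes at most $C\kappa d\,(d\log(e\kappa d)+\log(1/\epsilon))$ steps.*

The proof is in Appendix E. We can now state the main result in full. Theorem 1 follows from it directly.

**Theorem 9.** *There are universal constants $c,C>0$ such that, for $d\ge C$, $C\le\kappa\le e^{c\sqrt d}$, $C\le M\le\infty$ and $0<\epsilon\le9/10$,*
$$c\,\kappa d\,\min\Big\{\log\frac M\epsilon,\ \frac d{\log^2(\kappa d)}\Big\}\ \le\ Q^\star(d,\kappa,M,\epsilon)\ \le\ C\kappa d\Big(\min\{\log M,\ d\log(\kappa d)\}+\log\frac1\epsilon\Big).$$

*Proof.* The upper bound is Proposition 8.

For the lower bound, let $C_0\ge1$ be the constant of Proposition 5 and take $R=\kappa/(e^{16}C_0)$. The range of $\kappa$ ensures that $R\ge1$ and $2q^2\le d$. Let $N=\max\{M,1/\epsilon\}$, which is at least $400^2$, and take
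$$K=\min\big\{\lfloor d/(2q^2)\rfloor,\ \lfloor\log_{400}N\rfloor-1\big\}.$$
Choose $w=400$ if $N=M$, and $w=1/400$ otherwise. By Lemma 4 and Proposition 5, every choice of secrets gives an admissible target with $\beta=e^{16}$, $C_P=C_0R$ and $\mu_0=\gamma$.

Suppose $Q\le cKRd$, with $c$ small and $d$ large. Proposition 7 then gives $\mathbb P(D(X)=K)\le40000^{-K}$. Hence this bound holds for some fixed choice of secrets. We compare with Lemma 6 on the set $\{D=K\}$.

- If $w=400$, the error is at least $0.95-1/40000>9/10$.
- If $w=1/400$, the error is at least $w^K(\frac1{34}-\frac1{100})>w^{K+1}\ge\epsilon$.

Thus $Q^\star\ge cKRd$. Finally, $K\ge c\min\{\log(M/\epsilon),\,d/\log^2(\kappa d)\}$. ∎

## 6 Conclusion

Under semi-log-convexity and a Poincaré inequality, the three costs of a local Markov chain multiply for every algorithm, in the parameter range of Theorem 1. Sampling from the mode then needs nearly $\kappa d^2$ queries, and derivatives do not help.

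Three questions remain. From the mode, our bounds differ by a factor $\log^3(\kappa d)$. Our $\log(1/\epsilon)$ factor concerns the worst-case number of queries, and the expected number may behave differently. Finally, the lower bound stops growing once $\log(M/\epsilon)$ exceeds $d/\log^2(\kappa d)$, because the memory registers run out.

## Appendix

We use the following classical facts.

- **Minkowski–Hlawka** (Cassels, 1959). Let $\omega_n\le(2\pi e/n)^{n/2}$ be the volume of the unit ball in $\mathbb R^n$. Some lattice of covolume $1$ has all its nonzero vectors of length at least $\omega_n^{-1/n}$.
- **Poincaré constants** (Bakry et al., 2014). The constant is $1$ for $\gamma$ and $4$ for the standard exponential law. For a product measure it is the largest constant of the factors. Reweighting by a function with values in $[b_1,b_2]$ multiplies it by at most $b_2/b_1$.
- **Berry–Esseen.** Consider a sum of $m$ independent variables, each with variance at least $c$ and third absolute moment at most $C$. It lies in any given unit interval with probability at most $C/\sqrt m$.

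### A Proof of Proposition 2

We drop the index $n$.

**The lattice.** Let $\Lambda^*$ be $7$ times a Minkowski–Hlawka lattice, and let $\Lambda$ be its dual, which has covolume $7^{-n}$. Every nonzero $\xi\in\Lambda^*$ satisfies $4\pi^2\|\xi\|^2\ge(98\pi/e)\,n\ge100n$. By Fourier expansion, every Lipschitz function $g$ on $\mathbb T$ satisfies
$$\langle g^2\rangle-\langle g\rangle^2\le\frac{\langle\|\nabla g\|^2\rangle}{100n}.\tag{4}$$

For $v\ge1/2$, Poisson summation shows that the density of $\mathcal N(b,vI_n)$ modulo $\Lambda$ differs from $1$ by at most
$$\sum_{\xi\in\Lambda^*\setminus\{0\}}e^{-\pi^2\|\xi\|^2}\le\sum_{j\ge1}(2j+3)^ne^{-25j^2n}\le e^{-20n}.\tag{5}$$
Here we used a packing bound: with $\ell=10\sqrt n/(2\pi)$, at most $(2j+3)^n$ points of $\Lambda^*$ have norm below $(j+1)\ell$.

**The function.** Let $\delta(x)=\operatorname{dist}(x,\Lambda)$, and let $\mathsf v(t)$ be the measure of $\{\delta\le t\}$ in $\mathbb T$. Choose $r$ with $\mathsf v(r)=1/4$.

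The bound $\mathsf v(r)\le7^n\omega_nr^n$ gives $r^2\ge cn$. Since $\gamma(\|x\|^2\le2n)\ge1/2$, (5) gives $\mathsf v(\sqrt{2n})>1/4$, so $r^2\le2n$. The Voronoi cell is convex and contains $0$, so $\mathsf v(t)/t^n$ is nonincreasing. Hence $\mathsf v(2^{-1/n}r)\ge1/8$.

Set $\bar u=\frac12(r^2-\delta^2)_+$. It takes values in $[0,n]$ and is $\sqrt{2n}$-Lipschitz. Moreover
$$\bar u(x)+\tfrac12\|x\|^2=\max\Big\{\tfrac12\|x\|^2,\ \sup_{z\in\Lambda}\big(\tfrac12r^2+x\cdot z-\tfrac12\|z\|^2\big)\Big\}$$
is convex.

The function $\bar u$ vanishes on a set of measure $3/4$. It is at least $\frac12r^2(1-4^{-1/n})\ge c$ on a set of measure $1/8$. Its variance on $\mathbb T$ is therefore at least $c$, and by (4) it is at most $1/50$. Cauchy–Schwarz gives $\langle\bar u\rangle^2\le\langle\bar u^2\rangle/4$, so $\langle\bar u\rangle^2\le1/150$.

Let $u$ be the convolution of $\bar u$ with a sufficiently narrow smooth probability kernel. It satisfies the three pointwise bounds of the proposition, has variance at least $c$, and has $\langle u\rangle\le1/10$.

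**Items 1 and 2.** The set $\Omega=\{u\le1\}$ has measure at least $9/10$. Hence $\langle g\rangle^2\le2\langle g^2\mathbf 1_\Omega\rangle+\frac15\langle g^2\rangle$, and (4) yields
$$\langle g^2\rangle\le\frac{\langle\|\nabla g\|^2\rangle}{80n}+\frac52\langle g^2\mathbf 1_\Omega\rangle.\tag{6}$$
Taking $g=e^{2u}$, for which $\|\nabla g\|^2\le8ng^2$, gives $\langle e^{4u}\rangle\le3e^4$.

Together with (5), this proves item 1 and the moment bounds in item 2. Viewed on $\mathbb T$, both measures in item 2 dominate $c$ times the uniform measure. This gives the lower bounds on the variance.

**Item 3.** Let $g$ be Lipschitz and compactly supported on $\mathbb R^n$. The periodic function $(\sum_{z\in\Lambda}g(\cdot+z)^2)^{1/2}$ has squared gradient at most $\sum_z\|\nabla g(\cdot+z)\|^2$. Applying to it the translate of (6) by $a$ gives
$$\int g^2\,dx\le\frac1{80n}\int\|\nabla g\|^2\,dx+\frac52\int_{\Omega+a}g^2\,dx.$$

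Write $\rho=\rho_{\theta,a}=e^{-U}dx$, so that $\Delta U\le2n$. Take $g=fe^{-U/2}$ with $f$ a compactly supported test function. Integration by parts gives
$$\int\|\nabla g\|^2dx=\int\|\nabla f\|^2d\rho+\int\big(\tfrac12\Delta U-\tfrac14\|\nabla U\|^2\big)f^2d\rho\le\int\|\nabla f\|^2d\rho+n\int f^2d\rho.$$
On $\Omega+a$ we have $\rho\le e\gamma$. Absorbing the term $\frac1{80}\int f^2d\rho$ gives
$$\int f^2d\rho\le\frac1n\int\|\nabla f\|^2d\rho+7\int f^2d\gamma.$$
By a cutoff, this extends to all test functions. Apply it to $f-\int f\,d\gamma$, then use the Gaussian Poincaré inequality and $\gamma\le C\rho$.

**Item 4.** Let $\chi=\partial_\theta(d\rho_{\theta,a}/d\gamma)$. It is periodic with $\int\chi\,d\gamma=0$, and
$$\langle\|\nabla\chi\|^2\rangle\le Cn\langle(1+u)^2e^{2u}\rangle\le Cn.$$
Let $O_t$ be the Ornstein–Uhlenbeck semigroup and set $J=\int_0^\infty\nabla O_t\chi\,dt$. Integrating the identity $\partial_t\int f\,O_t\chi\,d\gamma=-\int\nabla f\cdot\nabla O_t\chi\,d\gamma$ gives $\int\chi f\,d\gamma=\int J\cdot\nabla f\,d\gamma$.

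It remains to bound $J$. We have
$$\nabla O_t\chi(x)=e^{-t}\big(\nabla\chi*\mathcal N(0,(1-e^{-2t})I_n)\big)(e^{-t}x).$$
Let $t\le t_0=\frac12\log2$, so that $1-e^{-2t}\ge t$. The field $\nabla\chi$ has zero mean on $\mathbb T$, so the convolution contracts its $L^2(\mathbb T)$ norm by a factor $e^{-50nt}$. Under $\gamma$, the variable $e^{-t}x$ has covariance at least $\frac12I_n$, so (5) gives
$$\|\nabla O_t\chi\|_{L^2(\gamma)}\le C\sqrt n\,e^{-50nt}.$$
For $t\ge t_0$, this norm is at most $e^{-(t-t_0)}$ times its value at $t_0$. Integrating in $t$ gives $\|J\|_{L^2(\gamma)}\le C/\sqrt n$. ∎

### B Proof of Proposition 3

Write $\varphi=\varphi_n$, $s=s_n$ and $p=p_{m,n}$.

**Item 1.** For fixed $x$ and a uniform key, $e^{sY+m\varphi(s)}$ has mean one. Let $\mathbb E_s$ denote expectation under this tilt. The blocks remain independent, so Proposition 2(2) and Berry–Esseen apply. For every real $z$,
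$$\mathbb P(Y\ge z)=e^{-m\varphi(s)}\,\mathbb E_s\big[e^{-sY}\mathbf 1_{Y\ge z}\big]\le e^{-m\varphi(s)}\frac C{\sqrt m}\sum_{j\ge0}e^{-s(z+j)}\le Cp\,e^{-sz}.$$
By (1), $h^1\ge y$ implies $Y\ge\log(y/2)$. This proves item 1.

**Item 2.** Let $h^\theta_{(b)}$ be the factor of $h^\theta$ belonging to block $b$, and define
$$\mathcal J_b(x)=\int_0^1J_{\theta,a_b}(x_b)\,\frac{h^\theta}{h^\theta_{(b)}}\,d\theta.$$
The product rule and Proposition 2(4) give $\int f(h^1-1)\,d\gamma=\sum_b\int\mathcal J_b\cdot\nabla_bf\,d\gamma$. By Cauchy–Schwarz, it suffices to prove that for each $b$,
$$I_b:=\int\frac{\|\mathcal J_b\|^2}{1+h^1}\,d\gamma\le\frac C{nm^2p}.$$

For $\theta,\theta'\in[0,1]$, put $\tau=(\theta+\theta')/2$ and $E=\varphi(\theta)+\varphi(\theta')-\varphi(\tau)$. By (1), $h^\theta h^{\theta'}\le Ce^{mE}e^{\tau Y}h^\tau$. Since $u_n\ge0$, we also have $h^\theta_{(b)}h^{\theta'}_{(b)}\ge c\,h^\tau_{(b)}$. Therefore
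$$I_b\le C\iint e^{mE}\int\|J_{\theta,a_b}\|\,\|J_{\theta',a_b}\|\,\frac{e^{\tau Y}}{1+e^Y}\,\frac{h^\tau}{h^\tau_{(b)}}\,d\gamma\;d\theta\,d\theta'.$$

Under the probability measure $(h^\tau/h^\tau_{(b)})\gamma$, the blocks are independent. Block $b$ has law $\gamma_n$, and each other block $b'$ has law $\rho_{\tau,a_{b'}}$. Given $x_b$, Berry–Esseen bounds the probability that $Y$ lies in any unit interval by $C/\sqrt m$. Summing over unit intervals gives
$$\mathbb E\Big[\frac{e^{\tau Y}}{1+e^Y}\,\Big|\,x_b\Big]\le\min\Big\{1,\ \frac C{\sqrt m\,\tau(1-\tau)}\Big\}\le C\big(m^{-1/2}+|\tau-s|\big).$$
The last step uses $s\in[c,1-c]$. The remaining integral over $x_b$ is at most $C/n$.

Strong concavity gives $E\le\varphi(s)-c(\theta-\theta')^2-c(\tau-s)^2$. Integrating in the variables $\theta-\theta'$ and $\tau-s$ yields
$$I_b\le\frac Cn\,e^{m\varphi(s)}\,m^{-3/2}=\frac C{nm^2p}.\qquad∎$$

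### C Proofs of Lemma 4 and Proposition 5

We first record two consequences of the definitions. Jensen's inequality and the support of the $\eta_k$ give $\max_ky_k\le\Psi\le\max_ky_k+1/4$. Hence
$$\max\{S/e,\ F_K,\ 3\}\le e^\Psi\le3eS,\qquad\int e^\Psi d\gamma\le17\max\{1,w^K\}.\tag{7}$$

Next, suppose $D(x)=k\ge1$. Then $y_k\ge y_{k-1}-\frac1{2K}$, so $T_k\ge(1+\frac1{2K})T_{k-1}$. Since $T_k-T_{k-1}=F_k'+3F_k-2F_{k-1}$, we obtain at $x$
$$F_k'+3F_k\ge2F_{k-1}+\frac{T_{k-1}}{2K}.\tag{8}$$

#### C.1 Proof of Lemma 4

Each $T_k$ is a positive mixture of two kinds of functions $g$. The first kind are products of block densities on disjoint blocks. These satisfy $\nabla^2\log g\succeq-I_d$ and $\|\nabla\log g\|^2\le2d$. The second kind are the ratios $d\nu_t/d\gamma$. These satisfy $\nabla^2\log g\succeq-(e^{16}-1)I_d$ and $x\cdot\nabla\log g\le0$.

Both kinds therefore satisfy
$$\nabla^2\log g\succeq-(e^{16}-1)I_d,\qquad x\cdot\nabla\log g\le\sqrt{2d}\,\|x\|.$$
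These bounds pass to mixtures. Indeed, the gradient of the logarithm of a mixture is an average of gradients, and its Hessian is an average of Hessians plus a covariance matrix.

The map $y\mapsto\mathbb E\max_k(y_k+\eta_k)$ is smooth and convex, with nonnegative partial derivatives summing to one. So both bounds pass to $\Psi$. This proves smoothness, the Hessian bound and dissipativity. The bound on $\gamma$ follows from (7).

We turn to the minimizer. Since $u_n\le n$ and $Z_{\theta,a}\ge1$, every component other than $F_0'$ is at most $400^Ke^d\le e^{3d/2}$. On the other hand,
$$F_0'(0)\ge e^{-(d+1)}e^{4d}=e^{3d-1}.$$

If $D(x)\ge1$, then (8) gives $F_0'(x)\le8Ke^{3d/2}$. This shows that $D(0)=0$. It also shows that at such points $e^{-V(x)}\le CKe^{3d/2}<e^{3d-1}$.

If $D(x)=0$, then $e^{-V(x)}=e^{-\|x\|^2/2}(3+F_0'(x))$. This expression is a positive mixture of centered Gaussian densities, so it is uniquely maximized at $0$, where it exceeds $e^{3d-1}$. ∎

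#### C.2 Proof of Proposition 5

By (7), it suffices to treat the probability measure proportional to $S\gamma$. Its normalized components are $P_k=w^{-k}F_k\gamma$ and $P_k'=w^{-k}F_k'\gamma$. Write $\mathcal E(P)=\int\|\nabla f\|^2dP$ and $Pf=\int f\,dP$.

**Step 1: each component has Poincaré constant at most $C$.** For $P_k$, this follows from Proposition 2(3) and tensorization.

For $P_k'$ with $k\ge1$, it remains to treat the factor $W_k\gamma$ on memory $k$. Let $\phi(\theta)=\int fh_k^\theta\,d\gamma$. By Proposition 2(1) and 2(4),
$$|\phi'(\theta)|\le\frac C{\sqrt q}\sum_{b=1}^q\|\nabla_bf\|_{L^2(h_k^\theta\gamma)}\le C\,\mathcal E(h_k^\theta\gamma)^{1/2}.$$
The law of total variance then gives
$$\operatorname{Var}_{W_k\gamma}f\le C\,\mathcal E(W_k\gamma)+\int_0^1\phi'(\theta)^2d\theta\le C\,\mathcal E(W_k\gamma).$$

For $P_0'$, each $\nu_t$ has Poincaré constant at most $1$. Since $|\sigma_t'|\le8/d$, we have $|\partial_t\nu_tf|^2\le(64/d)\,\mathcal E(\nu_t)$. Total variance and the Poincaré inequality of the exponential law give the claim.

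**Step 2: neighbors have close means.** List the components as
$$(\pi_0,\dots,\pi_{2K+1})=(P_0',P_0,P_1',P_1,\dots,P_K',P_K).$$
We claim that
$$\delta_j^2:=(\pi_jf-\pi_{j-1}f)^2\le CR\,\big(\mathcal E(\pi_j)+\mathcal E(\pi_{j-1})\big).\tag{9}$$

For $j=1$, we have $P_0\le2P_0'$. Hence $\delta_1^2\le2\operatorname{Var}_{P_0'}f$, and Step 1 applies.

Every other neighboring pair consists of some $P_k'$ with $k\ge1$ and some $P\in\{P_{k-1},P_k\}$. The measure $P$ is a product whose factor on the gate is $\gamma$. The definition of $W_k$ gives $G_kP\le3P_k'$, so
$$\big(P_k'f-(G_kP)f\big)^2\le3\operatorname{Var}_{P_k'}f\le C\,\mathcal E(P_k').$$
Now average $f$ over the coordinates outside the gate and apply Proposition 3(2). With (2), this gives
$$\big((G_kP)f-Pf\big)^2\le\frac C{mnp}\big(\mathcal E(P)+\mathcal E(G_kP)\big)\le CR\,\big(\mathcal E(P)+\mathcal E(P_k')\big).$$
The two estimates prove (9).

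**Step 3: summation.** The weight of $\pi_j$ is within a universal factor of $\varrho^j$, where $\varrho=\sqrt w\in\{20,1/20\}$. Let $j_*$ be the heavy end of the list.

Write $\pi_jf-\pi_{j_*}f$ as a sum of consecutive differences, starting from $j$. Use $(\sum_{i\ge1}z_i)^2\le\sum_{i\ge1}2^iz_i^2$ and $\sum_i(2/20)^i<1$. Together with (9), this gives
$$\sum_j\varrho^j(\pi_jf-\pi_{j_*}f)^2\le C\sum_j\varrho^j\delta_j^2\le CR\sum_j\varrho^j\mathcal E(\pi_j).$$
Adding the variances from Step 1 yields
$$\int(f-\pi_{j_*}f)^2S\,d\gamma\le CR\int\|\nabla f\|^2S\,d\gamma.\qquad∎$$

### D Proofs of Lemma 6 and Proposition 7

For $B$ large, $e^{-q\varphi_q(s)}$ and $e^{-q\varphi_q(1/2)}$ are both at most $(Rd)^{-3}$. By (1) and (2), each memory therefore satisfies
$$\int\sqrt{h_k^1}\,d\gamma\le\frac1d,\qquad\mathbb E\big[h_k^1(x)^s\big]\le\frac pd,\qquad\mathbb E[W_k(x)]\le2.\tag{10}$$
The first bound holds for every key. The other two hold for every $x$, with a uniformly random key.

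#### D.1 Proof of Lemma 6

Let $S^-=\sum_{i<K}(F_i+F_i')$.

Suppose $w=400$. On $\{D<K\}$, (3) gives $e^\Psi\le3eS^-$, and $\int3eS^-d\gamma\le17w^{K-1}$. By (7), $\int e^\Psi d\gamma\ge w^K$. Thus $\mu(D<K)\le17/400<0.05$.

Suppose $w=1/400$. On $\{D<K\}$, some $j<K$ has $y_j>y_K$. Hence $3F_K\le T_K\le eT_j\le3eS^-$, and so
$$F_K\mathbf 1_{D<K}\le\sqrt{eF_KS^-}\le\sqrt e\sum_{i<K}\Big(\sqrt{F_KF_i}+\sqrt{F_KF_i'}\Big).$$
In each term with index $i$, integrate memories $i+1,\dots,K$ using (10), and apply Cauchy–Schwarz to the remaining coordinates. Each square root has integral at most
$$w^{(K+i)/2}d^{-(K-i)}=w^K(20/d)^{K-i}.$$
For large $d$, it follows that $\int_{D=K}F_K\,d\gamma\ge w^K/2$. Now (7) gives $\mu(D=K)\ge w^K/34$. ∎

#### D.2 Proof of Proposition 7

**One query.** Fix $x$ and $0\le j<k\le K$. We construct an event $\mathcal A_{j,k}(x)$, determined by secrets $j+1,\dots,k$, such that
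$$\{D(x)=k\}\subset\mathcal A_{j,k}(x),\qquad\mathbb P(\mathcal A_{j,k}(x))\le(Cp)^{k-j}.\tag{11}$$

Put $H_k=G_kW_k+3h_k^1$, so that $F_k'+3F_k=wF_{k-1}H_k$. The variables $G_k(x)$ and $W_k(x)$ are independent. Proposition 3(1), Markov's inequality and (10) give, for all $y>0$,
$$\mathbb P(H_k\ge y)\le Cp\,y^{-s}\,\mathbb E[W_k^s]+Cy^{-s}\,\mathbb E[(h_k^1)^s]\le Cp\,y^{-s}.\tag{12}$$

If $j=k-1$, let $\mathcal A_{j,k}(x)=\{H_k\ge2/w\}$. The inclusion in (11) follows from (8), and the probability bound follows from (12).

If $j\le k-2$, let
$$\mathcal A_{j,k}(x)=\Big\{2Kw\,H_k\prod_{j<i<k}(wh_i^1)\ge1\Big\}.$$
The inclusion follows from (8) and $T_{k-1}\ge F_j$. Condition on secrets $j+1,\dots,k-1$, then apply (12) and (10). The probability is at most
$$Cp\,(2Kw)^s\,(w^sp/d)^{k-j-1}\le(Cp)^{k-j},$$
because $K\le d$ and $k-j-1\ge1$. This proves (11).

**Many queries.** Condition on the randomness of the algorithm. We may assume that it makes exactly $Q$ queries $x_1,\dots,x_Q$, and we write $x_{Q+1}$ for its output. Its *progress sequence* is given by $k_0=0$ and $k_t=\max_{t'\le t}D(x_{t'})$. If $D(x_{Q+1})=K$, then
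$$0=k_0\le k_1\le\dots\le k_{Q+1}=K.$$
There are $\binom{Q+K}K$ such sequences. Fix one.

Consider an auxiliary run in which query $t$ is answered with $V_{k_t}$ instead of $V$. Call its points $\tilde x_t$. The point $\tilde x_t$ depends only on secrets $1,\dots,k_{t-1}$.

If the true progress sequence is the fixed one, then (3) and induction give $x_t=\tilde x_t$ for all $t$. In that case $\mathcal A_{k_{t-1},k_t}(\tilde x_t)$ occurs for every $t$ with $k_t>k_{t-1}$.

This event is determined by secrets $1,\dots,k_t$. Given secrets $1,\dots,k_{t-1}$, its probability is at most $(Cp)^{k_t-k_{t-1}}$ by (11). By successive conditioning, the fixed sequence has probability at most $(Cp)^K$. A union bound and (2) give
$$\mathbb P(D(x_{Q+1})=K)\le\binom{Q+K}K(Cp)^K\le\Big(\frac{C(1+Q/K)}{Rd}\Big)^K.\qquad∎$$

### E Proof of Proposition 8

Let $\zeta\sim\gamma$ and let $\mathsf e$ be an independent standard exponential variable. From $x$, the proposal is $x'=x+\sigma\zeta$. We may accept it exactly when $\Theta:=V(x')-\mathsf e$ is at most $V(x)$.

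By Assumption 1, symmetry and Jensen's inequality, the acceptance probability is at least
$$\mathbb E\big[\mathbf 1_{\nabla V(x)\cdot\zeta\le0}\,e^{-\|\zeta\|^2/(2d)}\big]\ge\tfrac12e^{-1/2}>\tfrac14.$$

**Spectral gap.** The distribution function of $\Theta$ is
$$r_x(t)=\mathbb E\min\{1,e^{t-V(x+\sigma\zeta)}\}.$$
It is continuous in $t$, so $r_x(\Theta)$ is uniform on $[0,1]$. Differentiating the Gaussian kernel gives $\|\nabla_xr_x(t)\|\le1/\sigma$. Since $r_x(V(x))>1/4$, the proposal is accepted whenever $r_x(\Theta)<1/4$.

Let $\chi(r)=12(1-4r)_+^2$, which has integral $1$ on $[0,1]$. For bounded measurable $f$, set
$$\bar f(x)=\mathbb E\big[f(x')\chi(r_x(\Theta))\big],\qquad e_f(x)=\mathbb E\big[(f(x')-f(x))^2\mathbf 1_{\Theta\le V(x)}\big].$$
Write $\bar f$ as an integral over $(x',\mathsf e)$ and differentiate in $x$. Since $\bar 1=1$, we get
$$\nabla\bar f(x)=\mathbb E\Big[(f(x')-f(x))\Big(\chi(r_x(\Theta))\frac\zeta\sigma+\chi'(r_x(\Theta))\,(\nabla_xr_x)(\Theta)\Big)\Big].$$
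In particular, $\bar f$ is a test function.

Both $\chi$ and $\chi'$ are bounded, and both vanish at $r_x(\Theta)$ when the proposal is rejected. Applying Cauchy–Schwarz in each fixed direction gives $\|\nabla\bar f\|^2\le Ce_f/\sigma^2$. Likewise $(\bar f-f)^2\le Ce_f$. By Assumption 2,
$$\operatorname{Var}_\mu f\le2\int(f-\bar f)^2d\mu+2C_P\int\|\nabla\bar f\|^2d\mu\le C\kappa d\int e_f\,d\mu.$$

The last integral is four times the Dirichlet form of the lazy chain. This chain is reversible with nonnegative spectrum, and we have shown that its spectral gap is at least $c/(\kappa d)$. From $\mu_0\le M\mu$, its $\chi^2$ divergence from $\mu$ after $t$ steps is therefore at most $Me^{-ct/(\kappa d)}$. This proves the first claim.

**Starting at a minimizer $x^*$.** Assumption 2, extended to linear functions by truncation, gives $\operatorname{Cov}_\mu\preceq C_PI_d$. The differential entropy of $\mu$ is thus at most $\frac d2\log(2\pi eC_P)$. It is also at least $-\log\mu(x^*)$, so $\mu(x^*)\ge(2\pi eC_P)^{-d/2}$.

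The time of the first accepted move is geometric with parameter at least $1/8$, and it is independent of the landing point. The density of the landing point with respect to $\mu$ is at most
$$\frac{4(2\pi\sigma^2)^{-d/2}}{\mu(x^*)}\le4(e\kappa d)^{d/2}.$$
With probability at least $1-\epsilon/2$, this move occurs within $C\log(2/\epsilon)$ steps. Applying the first claim with $M=4(e\kappa d)^{d/2}$ and accuracy $\epsilon/2$ completes the proof. ∎
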